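# Sets Boost Weak Augmentations: Tight View Complexity for Contrastive Learning of Connected Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive learning typically assume that an augmented view almost always keeps the label of its image. We show that when classes are connected, contrasting *sets* of views needs only a slight advantage over guessing. We consider $K$ balanced classes under two assumptions. For every image, class membership can be detected from one view with advantage $\gamma$. Each class satisfies a Poincaré inequality with constant $\kappa$, at a scale of a small multiple of $\gamma$, for a Hellinger-type distance between augmentation laws. At the population level, aligning disjoint sets under a whitening constraint, with $V$ views per image, gives one-shot error $O(K^2\kappa\gamma^{-2})\,e^{-\Omega(\gamma^2V)}$. We introduce a loss that uses overlapping sets from the same image as negatives and improves the exponent to $\gamma V$. Matching lower bounds hold for two classes, $\gamma\le 1/5$ and $\kappa\ge20$. For any fixed number of shots and any fixed error below $1/2$, the number of training views that is necessary and sufficient is $\Theta(\gamma^{-1}\log(\kappa/\gamma))$ among all learners, and $\Theta(\gamma^{-2}\log(\kappa/\gamma))$ for disjoint-set alignment.

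## 1 Introduction

Contrastive learning (Chen et al., 2020) asks two things of an augmentation. It should be strong enough that images of one class produce similar views, and weak enough that a view keeps its label. The standard analysis bounds the downstream error by the rate at which views lose their label, divided by a measure of connectivity (HaoChen et al., 2021). For very aggressive augmentations, such as a tiny crop that usually misses the object, this bound says nothing.

Meanwhile, Lee et al. (2023) proposed Set-SimCLR for unsupervised meta-learning. It draws $V$ views of an image, splits them into two sets, and aligns the two set representations. Their experiments show that the set-level loss helps few-shot classification. Their theorem, however, involves only the instance-level loss, in a model where positives are independent draws from a class. This leaves two questions open. What can sets learn that pairs cannot? How many views does it take?

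We answer both by proving a boosting theorem for augmentations. Suppose that a view indicates the class only slightly better than a coin, and that each class is connected through images with similar augmentation laws. As sets grow, the class becomes exponentially easier to read from them. A feature that varies within a class stabilizes much more slowly, because neighboring images remain hard to tell apart. The best-aligned features therefore become the class indicators, however prominent the nuisance features were in a single view.

Splitting the views into disjoint halves turns out not to be optimal. We show that using overlapping sets as negatives lets small sets do the work of much larger ones, and that no learner can improve on the resulting number of views by more than a constant factor.

Our contributions are as follows. All of them concern balanced classes under weak label preservation and connectivity (Assumptions 1 and 2).

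- We prove that set-level alignment with whitening has few-shot error exponentially small in $\gamma^2V$, with no explicit dependence on the input dimension. We also give a finite-sample version and a version for a reweighted SimCLR loss.
- We propose an overlap loss whose population minimizers have error exponentially small in $\gamma V$.
- For two classes, we prove matching lower bounds on the number of views. In particular, pairs can be useless even when every image keeps its label in 60% of its views.

## 2 Related Work

**Theory of Contrastive Learning** Arora et al. (2019) assume that positives are independent given the class. HaoChen et al. (2021), the closest earlier work, replace this by an augmentation graph. They obtain error $\tilde O(\alpha/\rho^2)$, where $\alpha$ is the label error of one view and $\rho$ is a conductance. We allow $\alpha$ to be nearly $1/2$. In exchange we require connectivity at a small scale, and Section 4.1 shows that some such condition is necessary. Johnson et al. (2023) and Zhai et al. (2024) develop the spectral view further, and Luthra et al. (2026) study which tasks can be recovered from two views. Tian et al. (2020) and Saunshi et al. (2022) discuss the difficulty of choosing views that both overlap and keep their label.

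**Learning from Many Views** Multi-crop training (Caron et al., 2020), many-patch training (Tong et al., 2023) and poly-view objectives (Shidani et al., 2024) all use more than two views. To our knowledge, no earlier result gives matching bounds on the number of views needed to recover semantic classes. The weak-to-strong form of our result follows boosting (Schapire, 1990), although no labels are used during training.

**Grouped Samples** Vandermeulen & Scott (2019) determine the group size needed to identify a finite mixture. For mixtures of coins, moment methods reach resolution $1/V$ instead of $1/\sqrt V$ (Li et al., 2015; Tian et al., 2017), at an exponential cost in the number of groups (Vinayak et al., 2019). Our overlap loss obtains this quadratic gain for clustering, in an arbitrary view space and without estimating the mixture.

**Tools** We use the decomposition of Hoeffding (1948), the pointwise gradients of Hajłasz (1996), and a known Hellinger form of the Cramér–Rao inequality (see Nishiyama, 2020). For Gaussian noise, the link between Poincaré constants and maximal correlation appears in Klartag & Ordentlich (2025). Polynomial approximation of the sign function is classical (Eremenko & Yuditskii, 2007). We use Gaussian smoothing, as do Low & Chuang (2017), and add bounds on all derivatives.

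## 3 Method

In this section, we state the problem, define the losses and give the upper bounds. Proofs are in the appendix.

### 3.1 Problem Statement

An image $Z\sim\mu$ has a label $Y=y(Z)$ that is uniform on $\{1,\dots,K\}$, with $K\ge2$. Let $\mu_c$ be the law of class $c$. Augmenting an image $z$ produces a view with law $P_z$ on a measurable space $\mathcal X$. Views are independent given the image. During meta-training, each unlabeled image is seen through $V$ views.

**Assumption 1 (Weak label preservation).** There are $\gamma\in(0,1]$ and functions $g_c:\mathcal X\to[-1,1]$ such that, for every $z$ and $c$, the mean $\mathbb E_{P_z}g_c$ is at least $\gamma$ if $y(z)=c$ and at most $-\gamma$ otherwise.

The detectors $g_c$ are unknown. They exist if some classifier labels a view of each image correctly with probability at least $(1+\gamma)/2$. They also exist if a crop shows the object with probability at least $2\gamma$ and otherwise shows only background.

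We compare images through their augmentation laws, using
$$d(z,z')^2=-2\ln\int\sqrt{dP_z\,dP_{z'}}.$$

**Assumption 2 (Connected classes).** There are $r>0$ and $\kappa\ge1$ with the following property. Let $f,G\in L^2(\mu_c)$ satisfy $G\ge 0$ and
$$|f(z)-f(z')|\le (G(z)+G(z'))\,d(z,z')$$
for all $z,z'$ in class $c$ with $d(z,z')\le r$. Then $\operatorname{Var}_{\mu_c}f\le\kappa\,\mathbb E_{\mu_c}G^2$.

This is a Poincaré inequality at scale $r$. Appendix A verifies it in two settings.

- Each class carries a reversible random walk with steps of length at most $r$ and spectral gap at least $\lambda$. Then $\kappa=\max\{1,2r^2/\lambda\}$.
- Each class has a positive continuous density on an open set of pixel space, with Poincaré constant $C_P$. The augmentation adds Gaussian noise of standard deviation $\sigma$ and then does anything else. Then $\kappa=\max\{1,C_P/\sigma^2\}$ for every $r$.

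The number of views will depend only logarithmically on $\kappa$.

### 3.2 Set-Level Contrastive Learning

Let $V=2k$. A set encoder is a permutation-invariant map $s:\mathcal X^k\to\mathbb R^D$, square integrable for each image and on average. We take $D=K$ unless stated otherwise. Let $A$ and $B$ be independent $k$-tuples of views of $Z$, and define
$$u(z)=\mathbb E[s(A)\mid Z=z],\qquad \bar u_c=\mathbb E_{\mu_c}u,\qquad \Sigma(s)=\mathbb E[s(A)s(B)^\top]=\mathbb E[u(Z)u(Z)^\top].$$
To prevent collapse, we call $s$ *feasible* if $\Sigma(s)\succeq I$. This is a whitening constraint in the spirit of Zbontar et al. (2021). Disjoint-set alignment minimizes
$$L_1(s)=\tfrac12\mathbb E\|s(A)-s(B)\|^2$$
over feasible encoders. For $k=1$, this is the eigenproblem behind the spectral contrastive loss.

### 3.3 Overlapping Sets as Negatives

Fix $\theta\in(0,1]$. Form a third tuple $A^\theta$ by independently taking each entry from $A$ with probability $\theta$, and from $B$ otherwise. This uses no new views. The *overlap loss* is
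$$L_\theta(s)=\tfrac12\mathbb E\|s(A)-s(B)\|^2-\tfrac12\mathbb E\|s(A)-s(A^\theta)\|^2=\mathbb E\langle s(A),s(A^\theta)-s(B)\rangle. \tag{1}$$
It pulls disjoint sets together and pushes overlapping sets apart. We will see that it is nonnegative. At $\theta=1$ it is disjoint-set alignment.

**Evaluation on Downstream Tasks** Let $m=\lceil k/\theta\rceil$. At meta-test, we embed an image by drawing $m$ views and averaging $s$ over all $k$-subsets. Call the result $\bar s$. In a $K$-way $S$-shot task, the prototype of a class is the mean embedding of its $S$ labeled images, and the query is assigned to the nearest prototype. We write $\operatorname{Err}(s)$ for the probability of error.

### 3.4 Theoretical Guarantee

Let $\Lambda=\kappa\,m\,e^{mr^2}$. The following lemma shows that $L_\theta$ acts like alignment with sets of size $m$, and that it controls variation within classes.

**Lemma 1.** *Under Assumption 2, every encoder of any output dimension satisfies*
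$$\mathbb E\|\bar s-u(Z)\|^2\le L_\theta(s),\qquad \mathbb E\|u(Z)-\bar u_Y\|^2\le\Lambda L_\theta(s).$$

**Theorem 1.** *Suppose that Assumption 2 holds, and let $S\ge1$.*

*(a) Every feasible encoder satisfies $\operatorname{Err}(s)\le24(1+\Lambda)L_\theta(s)$.*

*(b) Suppose also that Assumption 1 holds, $r\le\gamma/300$ and $\theta\in[\gamma,1]$. There are universal constants $c_0,C_0>0$ such that every feasible encoder whose loss is within $e^{-\gamma^2m}$ of the infimum satisfies*
$$\operatorname{Err}(s)\le C_0\,\frac{K^2\kappa}{\gamma^2}\exp\Big(-c_0\,\frac{\gamma^2k}{\theta}\Big). \tag{2}$$

The proofs are in Appendices B and C. With disjoint sets ($\theta=1$), one-shot error $\epsilon$ is reached with $O(\gamma^{-2}\log\frac{K\kappa}{\gamma\epsilon})$ training views. With $\theta=\gamma$, this falls to $O(\gamma^{-1}\log\frac{K\kappa}{\gamma\epsilon})$.

Part (a) applies to any architecture and any training procedure. For disjoint sets, it gives a polynomial bound on the number of unlabeled images.

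**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $r\le\gamma/2$, and that the detectors lie in a known finite set $\mathcal G$. Let $\epsilon,\delta\in(0,1/2)$. Take $\theta=1$ and a suitable $k=O(\gamma^{-2}\log\frac{K\kappa}{\gamma\epsilon})$. The empirical procedure of Appendix D uses $\operatorname{poly}(K,\kappa,1/\gamma,1/\epsilon)\log(|\mathcal G|/\delta)$ unlabeled images and returns an encoder with $\operatorname{Err}\le\epsilon$ with probability at least $1-\delta$.*

**Role of the Cross Loss** Set-SimCLR also aligns single views with sets. Consider the squared-error form of this loss, with a feasible $s$ held fixed. For a further view $X$, the optimal instance encoder is $f(X)=\mathbb E[s(A)\mid X]=\mathbb E[u(Z)\mid X]$.

Let $W=[\bar u_1\cdots\bar u_K]$, and let $\pi(X)$ be the vector of Bayes posterior class probabilities. Lemma 1 and Jensen's inequality give $\mathbb E\|f(X)-W\pi(X)\|^2\le\Lambda L_\theta(s)$. If this bound is at most $1/2$, then (6) in Appendix B gives
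$$\mathbb E\|W^{-1}f(X)-\pi(X)\|^2\le 2\Lambda L_\theta(s)/K.$$
Thus the cross loss transfers the supervised posterior to the instance encoder, up to a linear map.

**Connection to the SimCLR Loss** Let $\theta=1$, and let $s$ take unit values in $\mathbb R^D$ with $D\ge K$. Let $A'$ be a set from an independent image, and let $\beta>0$ be the inverse temperature. Consider
$$J(s)=-\beta\,\mathbb E\langle s(A),s(B)\rangle+\mathbb E_A\ln\mathbb E_{A'}e^{\beta\langle s(A),s(A')\rangle}+\ln K+\beta\Lambda L_1(s).$$
Up to a constant, this is the set-level SimCLR loss with infinitely many negatives (Wang & Isola, 2020), with its positive term reweighted by $1+\Lambda$. Let $L_{\rm sup}(s)$ be the cross-entropy of the classifier with logits $\beta\langle s(A),\bar u_c\rangle$.

**Proposition 1.** *Under Assumption 2, $L_{\rm sup}(s)\le J(s)$ for every such $s$. If $\alpha$ is the Bayes error of predicting $Y$ from $k$ views, then*
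$$\inf_sJ(s)\le\ln\big(1+(K-1)e^{-\beta}\big)+2\beta(1+\Lambda)\alpha+2K\alpha^2 .$$
*Under Assumption 1, $\alpha\le Ke^{-\gamma^2k/2}$.*

The first term is the loss of a perfect one-hot encoder. For $r\le\gamma/2$, the other terms vanish exponentially in $k$. The comparison of the two losses follows Arora et al. (2019) and Wang et al. (2022). Lemma 1 controls the within-class variance that this comparison leaves over.

## 4 Lower Bounds

In this section, we compare Theorem 1 with what any learner can achieve, and with what disjoint sets can achieve.

### 4.1 Comparison to Arbitrary Learners

We allow the learner to know the exact joint law of $V$ views of an unlabeled image. It also receives the labeled images and the query image themselves, so it may augment them without limit.

**Theorem 2.** *Let $K=2$, $0<\gamma\le1/5$, $\kappa\ge20$ and*
$$1\le V\le\frac1{9\gamma}\ln\frac\kappa\gamma .$$
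*For all $S,M\ge1$, there are $M$ problems with the same augmentation and the same law of $V$ views. Each satisfies Assumption 1, and Assumption 2 for every $r>0$. Every such learner has $S$-shot error at least $\frac12-4^S/\sqrt M$ on one of them.*

The proof is in Appendix E. Together with Theorem 1, it shows that the optimal number of training views is $\Theta(\gamma^{-1}\log(\kappa/\gamma))$, for every fixed $S$ and every fixed target error in $(0,1/2)$.

The case $V=2$, $\gamma=1/5$ covers every objective that depends only on the law of pairs. This includes (1) with a purely mean-pooled encoder $s=\frac1k\sum_if(x_i)$, since its loss and constraint depend only on that law. A nonlinear set encoder is therefore essential.

The restriction $r=O(\gamma)$ is also needed. At $r=1.1\gamma$, there are problems satisfying both assumptions on which no number of views helps (end of Appendix E).

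### 4.2 Comparison to Disjoint Sets

**Theorem 3.** *Let $K=2$, $0<\gamma\le1/2$, $\kappa\ge1$ and $k\le\gamma^{-2}\ln(\sqrt\kappa/\gamma)$. For every output dimension $D$, there is a problem satisfying Assumption 1, and Assumption 2 for every $r>0$, with the following property. For every feasible minimizer $s$ of $L_1$, the embedding $s(A)$ is independent of $Y$.*

The proof is in Appendix F. Disjoint-set alignment thus needs $\Theta(\gamma^{-2}\log(\kappa/\gamma))$ views, and the factor $1/\gamma$ saved by overlapping negatives is real.

## 5 Conclusion

We showed that set-level contrastive learning turns weakly label-preserving augmentations into accurate one-shot classifiers when classes are connected. For two classes, we determined the number of views needed up to a constant factor, and gave a loss that attains it.

Several restrictions remain.

- Theorem 1 assumes that $K$ is known and that the test classes occur in the unlabeled data.
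- The gain from overlap is a population statement about training views. The encoder in its proof can take very large values, and we claim no polynomial sample bound for $\theta<1$. Meta-test still uses $m$ views per image.
- We analyze the set-level and cross losses separately, not the full three-term objective of Set-SimCLR, and we do not analyze optimization.

## A On the Connectivity Assumption

Let $(f,G)$ be as in Assumption 2. If $(Z,Z')$ is a stationary step of a reversible walk with gap $\lambda$ and $d(Z,Z')\le r$, then
$$\operatorname{Var}f\le\frac1{2\lambda}\mathbb E(f(Z)-f(Z'))^2\le\frac{2r^2}\lambda\mathbb EG^2.$$
This gives the first example of Section 3.1. The second follows from the next lemma.

**Lemma 2.** *Suppose that a class is an open subset of Euclidean space, with density locally bounded away from zero. Suppose that $\operatorname{Var}f\le C_P\mathbb E\|\nabla f\|^2$ for all weakly differentiable $f\in L^2(\mu_c)$. Suppose also that $d(z,z+tv)\le(b/2+o(1))|t|$ as $t\to0$, locally uniformly in $z$, for unit vectors $v$. Then $\operatorname{Var}f\le b^2C_P\mathbb EG^2$ for all pairs $(f,G)$ in Assumption 2, for every $r>0$.*

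*Proof.* On a compact subset, for small $t$,
$$\frac{|f(z+tv)-f(z)|}{|t|}\le\Big(\frac b2+o(1)\Big)\big(G(z)+G(z+tv)\big).$$
The right side converges to $bG$ in $L^2$ of that subset. Hence the weak derivative $\partial_vf$ exists, and $|\partial_vf|\le bG$ almost everywhere. A countable dense set of directions gives $\|\nabla f\|\le bG$ almost everywhere. ∎

Gaussian noise gives $d(z,z')=\|z-z'\|/(2\sigma)$, and further processing can only decrease $d$. So $b=1/\sigma$ in the second example.

## B Proofs of Lemma 1 and Theorem 1(a)

We first recall the Hellinger form of the Cramér–Rao inequality. Let $p,q$ be densities with $H=\int\sqrt{pq}>0$. Let a real function $h$ have means $a,a'$ and standard deviations $\sigma,\sigma'$ under them. Then
$$|a-a'|\le\sqrt{H^{-2}-1}\,(\sigma+\sigma'). \tag{3}$$
Indeed, since $\int p(h-a)=0$ and $\|\sqrt q-H\sqrt p\|_2^2=1-H^2$,
$$\Big|\int\sqrt{pq}\,h-Ha\Big|=\Big|\int(\sqrt q-H\sqrt p)\sqrt p\,(h-a)\Big|\le\sqrt{1-H^2}\,\sigma.$$
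The same bound holds with $a',\sigma'$. The triangle inequality gives (3).

*Proof of Lemma 1.* Fix $z$. The Hoeffding decomposition under $P_z$ is
$$s(x_1,\dots,x_k)=\sum_{T\subseteq[k]}s_{|T|}(x_T).$$
Here $s_0=u(z)$, and each $s_j$ with $j\ge1$ is symmetric and has mean zero in each argument. Write $w_j=\mathbb E\|s_j\|^2$.

The term indexed by $T$ contributes to $\mathbb E\langle s(A),s(A^\theta)\rangle$ only when all entries in $T$ are retained. This has probability $\theta^{|T|}$. Therefore $L_\theta(s)=\mathbb E\,\ell_\theta(Z)$, where
$$\ell_\theta(z)=\sum_{j=1}^k\theta^j\binom kjw_j. \tag{4}$$

Averaging $s$ over $k$-subsets gives each $s_j(x_T)$, for $T\subseteq[m]$ with $|T|=j$, the coefficient $\binom kj/\binom mj$. This ratio is at most $(k/m)^j\le\theta^j$. By orthogonality,
$$\mathbb E[\|\bar s-u(z)\|^2\mid z]=\sum_{j=1}^k\frac{\binom kj^2}{\binom mj}w_j\le\ell_\theta(z). \tag{5}$$
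This proves the first claim.

Let $\sigma_i(z)$ be the conditional standard deviation of coordinate $i$ of $\bar s$. For the laws of $m$ views of $z$ and $z'$, we have $H^{-2}=e^{md(z,z')^2}$. If $d=d(z,z')\le r$, then $H^{-2}-1\le md^2e^{mr^2}$.

By (3), the pair $f=u_i$, $G=\sqrt m\,e^{mr^2/2}\sigma_i$ satisfies the condition in Assumption 2. Hence $\operatorname{Var}_{\mu_c}u_i\le\Lambda\,\mathbb E_{\mu_c}\sigma_i^2$. Summing over $i$, averaging over $c$ and using (5) proves the second claim. ∎

*Proof of Theorem 1(a).* Let $\eta=\mathbb E\|\bar s-\bar u_Y\|^2$. By orthogonality and Lemma 1, $\eta\le(1+\Lambda)L_\theta(s)$. It suffices to prove $\operatorname{Err}(s)\le24\eta$, so we may assume $\eta\le1/2$.

With $W=[\bar u_1\cdots\bar u_K]$,
$$I\preceq\Sigma(s)=\tfrac1KWW^\top+\mathbb E[(u-\bar u_Y)(u-\bar u_Y)^\top].$$
Since $W$ is square, it follows that
$$W^\top W\succeq\tfrac K2I\quad\text{whenever}\quad\mathbb E\|u-\bar u_Y\|^2\le\tfrac12. \tag{6}$$
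Distinct class means are therefore at distance at least $\sqrt K$.

The prediction is correct if the query and all $K$ prototypes are at distance less than $\sqrt K/4$ from their own class means. The expected squared deviation of the query is $\eta$, and those of the prototypes sum to $K\eta/S$. Markov's inequality and a union bound give
$$\operatorname{Err}(s)\le\frac{16}K\Big(\frac{K\eta}S+\eta\Big)\le24\eta.\qquad∎$$

## C Proof of Theorem 1(b)

We construct a feasible encoder with small loss, starting from a polynomial that is nearly flat on each side of a gap.

**Lemma 3.** *Let $0<\gamma\le1$, let $n\ge1/\gamma$ be an integer, and set $\delta=3e^{-\gamma n/16}$. There is a polynomial $p$ of degree at most $n$ such that, for $\gamma\le|t|\le1$,*
$$|p(t)-\mathbf 1\{t>0\}|\le\delta,\qquad|p^{(j)}(t)|\le\delta(5n)^j\quad(j\ge1).$$

*Proof.* Let $F$ be the convolution of $\operatorname{sgn}(\sin\phi)$ with the centered Gaussian density of variance $\gamma/n$. It is entire, and
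$$F(\phi)=\frac4\pi\sum_{l\text{ odd}}\frac{e^{-\gamma l^2/(2n)}}l\sin l\phi.$$
Let $Q$ be the sum over $l\le n$. For $|\operatorname{Im}\phi|\le\gamma/8$,
$$|F(\phi)-Q(\phi)|\le\frac4{\pi n}\sum_{l>n}e^{-3\gamma l/8}\le4e^{-3\gamma n/8}. \tag{7}$$
In particular, $|Q|\le5$ on the real line. The maximum principle for trigonometric polynomials of degree $n$ gives $|Q(\phi)|\le5e^{n|\operatorname{Im}\phi|}$.

For odd $l$, $\sin l\phi$ is an odd polynomial of degree $l$ in $\sin\phi$. So $q(\zeta)=Q(\arcsin(\zeta/2))$ is an odd polynomial of degree at most $n$. We claim that for $t\in[\gamma,1]$ and complex $\zeta$ with $|\zeta-t|\le1/2$,
$$|q(\zeta)-1|\le6\exp\big(-\gamma n/16+\tfrac32n|\zeta-t|\big). \tag{8}$$

Write $\arcsin(\zeta/2)=a+ib$. This map is $1$-Lipschitz on $|\zeta|\le3/2$, and $\arcsin(t/2)\in[\gamma/2,\pi/6]$.

If $|\zeta-t|\le\gamma/8$, then $|b|\le\gamma/8$, and $a$ lies in $(0,\pi)$ at distance at least $3\gamma/8$ from the endpoints. Shifting the Gaussian density by $ib$ preserves its integral and multiplies its modulus by $e^{nb^2/(2\gamma)}$. The Gaussian tail bound gives
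$$|F(a+ib)-1|\le2e^{\gamma n/128}e^{-9\gamma n/128}=2e^{-\gamma n/16}.$$
Together with (7), this proves (8) in this case.

If $|\zeta-t|>\gamma/8$, then $|q(\zeta)-1|\le6e^{n|\zeta-t|}$ and $n|\zeta-t|/2\ge\gamma n/16$. This again gives (8).

For $1\le j\le n$, Cauchy's estimate on the circle of radius $j/(2n)$ yields
$$|q^{(j)}(t)|\le j!\,(2n/j)^j\,e^{3j/4}\cdot6e^{-\gamma n/16}\le6e^{-\gamma n/16}(5n)^j.$$
Higher derivatives vanish, and negative $t$ follows from oddness. Take $p=(1+q)/2$. ∎

*Proof of Theorem 1(b).* Set
$$n=\Big\lfloor\frac{\gamma k}{1100\,\theta}\Big\rfloor,\qquad c_1=\frac1{35200}.$$
Since $\theta\ge\gamma$, we have $n\le k$. Since $m\le2k/\theta$, we have $e^{-\gamma n/16}\le e^{1/16}e^{-c_1\gamma^2m}$.

We prove (2) with $c_0=c_1/4$. We may assume $e^{-c_1\gamma^2m}\le1/(7K)$, because otherwise the right side of (2) exceeds one for $C_0\ge2$. Then $\delta=3e^{-\gamma n/16}\le1/(2K)$, which also implies $n\ge1/\gamma$.

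Let $p(t)=\sum_ja_jt^j$ be the polynomial of Lemma 3, and let $e_j$ be the elementary symmetric polynomials in $k$ variables. Define
$$h_c(x_1,\dots,x_k)=\sum_{j=0}^n a_j\,\frac{e_j(g_c(x_1),\dots,g_c(x_k))}{\binom kj}.$$

Fix $z$ and put $t=\mathbb E_{P_z}g_c$. A symmetric multi-affine polynomial is determined by its values on the diagonal. We can therefore re-expand around $t$:
$$h_c=\sum_{j=0}^n\frac{p^{(j)}(t)}{j!\binom kj}\,e_j(g_c(x_1)-t,\dots,g_c(x_k)-t).$$
This is the Hoeffding decomposition of $h_c$. Its mean is $p(t)$, which is within $\delta$ of $\mathbf 1\{y(z)=c\}$ by Assumption 1.

We have $\operatorname{Var}_{P_z}g_c\le1$. We also have $j!\binom kj\ge(k!)^{j/k}\ge(k/e)^j$. So (4), applied to $h_c$, gives
$$\ell_\theta(z)\le\sum_{j=1}^n\frac{\theta^jp^{(j)}(t)^2}{j!^2\binom kj}\le\delta^2\exp\Big(\frac{25e\,\theta n^2}k\Big)\le9e^{-\gamma n/16}.$$
The last step uses $25e\,\theta n/k\le\gamma/16$.

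Let $h=(h_1,\dots,h_K)$. For a unit vector $v$, the $L^2(\mu)$ norm of $\langle v,\mathbb E[h\mid Z]\rangle$ is at least
$$K^{-1/2}-\sqrt K\delta\ge\frac1{2\sqrt K}. \tag{9}$$
Hence $s^*=2\sqrt K\,h$ is feasible, and
$$L_\theta(s^*)\le36K^2e^{-\gamma n/16}\le39K^2e^{-c_1\gamma^2m}.$$

The encoder $s$ in the theorem thus has loss at most $40K^2e^{-c_1\gamma^2m}$. Since $r^2\le c_1\gamma^2/2$, part (a) gives
$$\operatorname{Err}(s)\le1920\,K^2\kappa\,m\,e^{-c_1\gamma^2m/2}.$$
Finally, $me^{-c_1\gamma^2m/4}\le4/(c_1\gamma^2)$ and $m\ge k/\theta$. ∎

## D Proofs of Corollary 1 and Proposition 1

For $\theta=1$, voting can replace the polynomial. By Hoeffding's inequality, for every $z$ and $c$, the vote
$$v_c=\mathbf 1\Big\{\sum_{i=1}^kg_c(x_i)>0\Big\}$$
differs from $\mathbf 1\{y(z)=c\}$ with probability at most $\delta_k=e^{-\gamma^2k/2}$.

*Proof of Corollary 1.* Let $\mathcal S$ consist of the encoders $2\sqrt K(v_1,\dots,v_K)$ built from all $K$-tuples of detectors in $\mathcal G$. Their values have norm at most $2K$. If $\delta_k\le1/(2K)$, the encoder $s^*$ built from the true detectors is feasible by (9), and $L_1(s^*)\le4K^2\delta_k$.

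Choose the least $k$ with $192K^2(1+\Lambda)\delta_k\le\epsilon/2$. This implies $\delta_k\le1/(2K)$. Since $\Lambda\le\kappa ke^{\gamma^2k/4}$, this $k$ has the stated order, and $\Lambda$ is polynomial in $K,\kappa,1/\gamma,1/\epsilon$.

Put $\xi=\epsilon/(192(1+\Lambda))$. Draw $O(K^4\xi^{-2}\log(2|\mathcal S|/\delta))$ unlabeled images. By the scalar and Hilbert-space Hoeffding inequalities, with probability at least $1-\delta$, the empirical loss and the symmetrized empirical $\Sigma$ are within $\xi$ of their means for all $s\in\mathcal S$. For $\Sigma$ we use the Frobenius norm.

Return the $\hat s\in\mathcal S$ of least empirical loss among those with empirical $\Sigma\succeq\frac34I$. On the event above, $s^*$ is a candidate, $\sqrt2\hat s$ is feasible, and $L_1(\hat s)\le L_1(s^*)+2\xi$. Rescaling does not change the prediction, so Theorem 1(a) gives
$$\operatorname{Err}(\hat s)\le48(1+\Lambda)(4K^2\delta_k+2\xi)\le\epsilon.\qquad∎$$

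*Proof of Proposition 1.* By orthogonality and Lemma 1,
$$\mathbb E\langle s(A),s(B)\rangle-\mathbb E\langle s(A),\bar u_Y\rangle=\mathbb E\|u(Z)-\bar u_Y\|^2\le\Lambda L_1(s).$$
By Jensen's inequality within each class,
$$K\,\mathbb E_{A'}e^{\beta\langle s(A),s(A')\rangle}\ge\sum_ce^{\beta\langle s(A),\bar u_c\rangle}.$$
Together these give $L_{\rm sup}\le J$.

Now let $s$ be the one-hot code of a permutation-invariant Bayes classifier $\hat y(A)$. Then $L_1(s)=1-\mathbb E\langle s(A),s(B)\rangle\le2\alpha$.

The probabilities $q_c=\Pr(\hat y=c)$ are within total variation $\alpha$ of uniform, so $\sum_cq_c^2\le1/K+2\alpha^2$. By concavity of the logarithm, the second term of $J$ is at most
$$\ln\Big(1+(e^\beta-1)\sum_cq_c^2\Big)\le\ln\frac{e^\beta+K-1}K+2K\alpha^2.$$
Summing the terms gives the bound on $\inf J$. A union bound over the $K$ votes gives $\alpha\le K\delta_k$. ∎

## E Proof of Theorem 2

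We hide the label coordinate among decoys. Each decoy is connected, yet has the same first $V$ moments as a coordinate with a gap. Let $I=(-\pi/2,\pi/2)$, $a=\arcsin\gamma$ and $\rho=(1-\gamma)/(1+\gamma)$.

**Lemma 4.** *There is an even function $w:I\to[-1,1]$ such that $w\ge\rho^V$ on $(-a,a)$ and*
$$\int_Iw(\phi)\sin^j\phi\,d\phi=0\qquad(0\le j\le V).$$

*Proof.* The map $\Phi(\zeta)=(1+\zeta)^2/\zeta$ sends the unit disc conformally onto the complement of $[0,4]$ in the Riemann sphere, with $\Phi(0)=\infty$. Hence
$$F(\zeta)=\Phi^{-1}\big(\Phi(\zeta)/\cos^2a\big)$$
maps the disc analytically into itself. It vanishes at $0$ and has real Taylor coefficients.

On the circle, $\Phi(e^{2i\phi})=4\cos^2\phi$. Also $\Phi(\rho)=4/\cos^2a$, and $\Phi$ decreases on $(0,1]$. So for $|\phi|<a$, the boundary value $F(e^{2i\phi})$ lies in $[\rho,1)$.

Let $n=\lfloor V/2\rfloor+1\le V$ and $w(\phi)=\operatorname{Re}\big(F(e^{2i\phi})^n\big)$, using boundary values almost everywhere. Then $w$ is even, $|w|\le1$, and $w\ge\rho^V$ on $(-a,a)$.

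Since $F^n$ vanishes to order $n$ at zero, $w$ is orthogonal to trigonometric polynomials in $2\phi$ of degree less than $n$. These include $\sin^j\phi$ for even $j\le V$. For odd $j$, the integral vanishes by symmetry. ∎

*Proof of Theorem 2.* Let $\nu_1$ be the uniform density on $\{a<|\phi|<\pi/2\}$, with height $h=1/(\pi-2a)$. Put $\nu_0=\nu_1+hw/2$. This is a probability density on $I$. It is at least $h/2$ outside $(-a,a)$ and at least $h\rho^V/2$ inside. The first $V$ moments of $\sin\phi$ agree under $\nu_0$ and $\nu_1$.

**The problems.** In problem $j\in[M]$, an image $z\in I^M$ has independent coordinates. Coordinate $j$ has density $\nu_1$, and the others have density $\nu_0$. The label is $\operatorname{sgn}z_j$.

A view consists of $M$ independent signs $x_i$ with means $\sin z_i$. Assumption 1 holds with the detectors $\pm x_j$.

The law of $V$ views is a product over coordinates, and each factor depends only on the first $V$ moments of $\sin z_i$. It is therefore the same in all $M$ problems.

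**Connectivity.** For a density $\nu$ on an interval, Cauchy–Schwarz gives
$$(f(\phi)-f(\phi'))^2\le\int f'^2\nu\cdot\int\frac1\nu.$$
So its Poincaré constant is at most $\frac12\int1/\nu$. For the label coordinate within a class, this is less than $2$. For $\nu_0$, using $2a\le\pi\gamma$, it is at most $\pi^2(1+\gamma\rho^{-V})$.

We have $\ln(1/\rho)\le2.2\gamma$ and $\kappa/\gamma\ge100$. The bound on $V$ then gives
$$\gamma\rho^{-V}\le\gamma(\kappa/\gamma)^{1/4}\le\kappa/20.$$
Thus every factor has Poincaré constant at most $\pi^2\kappa/10\le\kappa$. By tensorization, so does each class. Finally,
$$d(z,z')^2=-2\sum_i\ln\cos\frac{z_i-z_i'}2=\tfrac14\|z-z'\|^2+O(\|z-z'\|^4).$$
Lemma 2 with $b=1$ gives Assumption 2 for every $r$.

**The error.** Draw the problem index uniformly, and condition on the labels $y_i\in\{\pm1\}$ of the $2S$ support images and the query. Compare their joint law with the reference law under which all coordinates are independent with density $\nu_0$. The likelihood ratio is
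$$\frac1M\sum_{j=1}^M\prod_{i=1}^{2S+1}\ell\big(y_iz^{(i)}_j\big),\qquad\ell(\phi)=\frac{2\nu_1(\phi)\mathbf 1\{\phi>0\}}{\nu_0(\phi)}\le4.$$
Under the reference law, the $M$ summands are independent, with mean one and second moment at most $4^{2S+1}$. The total variation distance to the reference law is therefore at most $\frac12\sqrt{4^{2S+1}/M}=4^S/\sqrt M$.

This holds for both values of the query label, and the unlabeled law is the same in every problem. Any learner thus has average error at least $\frac12-4^S/\sqrt M$. ∎

**Necessity of the scale condition.** Let $\gamma\le1/5$, $r=1.1\gamma$ and $M=\lfloor1/r^2\rfloor$. Let $z$ be uniform on $\{\pm\gamma\}^M$, and let a view consist of independent signs with means $z_i$.

Any coordinate can serve as the label under Assumption 1. Neighbors in the cube satisfy $d^2=-\ln(1-\gamma^2)\le r^2$. The simple random walk within a class has gap $2/(M-1)$, so Assumption 2 holds with $\kappa=1$.

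The entire unlabeled distribution is the same for every choice of label. The likelihood-ratio argument above shows that, for fixed $S$, the error tends to $1/2$ as $\gamma\to0$, whatever $V$ is.

## F Proof of Theorem 3

Let an image be $(y,\xi)$, where $y$ is a uniform sign and $\xi\sim N(0,\kappa I_{2D})$ is independent of it. A view consists of a sign with mean $\gamma y$ and an independent copy of $\xi+N(0,I_{2D})$.

Assumption 1 holds by reading the sign. Assumption 2 follows from the Gaussian Poincaré inequality and Lemma 2. Minimizers exist because the positive-pair operator is compact: they are given by its rescaled leading eigenfunctions.

Put $R=(1-\gamma^2)^{-k}-1$. We first check that
$$R<k\kappa. \tag{10}$$
For $\gamma\le1/2$, we have $-\ln(1-\gamma^2)\le1.16\gamma^2$. Using $e^x-1\le xe^x$ and the bound on $k$,
$$R\le1.16\,k\gamma^2(\kappa/\gamma^2)^{0.58}.$$
This is less than $k\kappa$ because $\kappa/\gamma^2\ge4$.

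Let $s$ be a feasible minimizer. Write $s=s_e+s_o$ for its even and odd parts under negating all $k$ observed signs. The data law is invariant under negating $y$ and all signs, so
$$\Sigma(s)=\Sigma(s_e)+\Sigma(s_o),\qquad L_1(s)=L_1(s_e)+L_1(s_o).$$

Apply (3) to each coordinate of $s_o$, for the images $(1,\xi)$ and $(-1,\xi)$. Their means are opposite, their variances agree, and $H^{-2}-1=R$. Summing and averaging gives
$$\operatorname{tr}\Sigma(s_o)\le R\,L_1(s_o). \tag{11}$$

We now replace $s_o$ by a cheaper feature that ignores the label. Let $\bar x$ be the average of the continuous parts of the $k$ views. The matrix $\mathbb E[s_e(A)\bar x^\top]$ has size $D\times2D$. Choose $U\in\mathbb R^{D\times2D}$ with orthonormal rows in its kernel, and set
$$s'=\kappa^{-1/2}\,\Sigma(s_o)^{1/2}\,U\bar x.$$
Then $\Sigma(s')=\Sigma(s_o)$ and $L_1(s')=\operatorname{tr}\Sigma(s_o)/(k\kappa)$.

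By the choice of $U$, we have $\mathbb E[s_e(A)s'(A)^\top]=0$. Since $\mathbb E[\xi\mid A]$ is a scalar multiple of $\bar x$, we also have $\mathbb E[s_e(A)s'(B)^\top]=0$. Hence $s_e+s'$ is feasible, and by (11),
$$L_1(s_e+s')\le L_1(s_e)+\frac R{k\kappa}L_1(s_o).$$

Minimality and (10) force $L_1(s_o)=0$. Then (11) gives $\Sigma(s_o)=0$, so
$$\mathbb E\|s_o(A)\|^2=L_1(s_o)+\operatorname{tr}\Sigma(s_o)=0.$$
Thus $s$ is almost surely even. Negating the signs exchanges the laws of $A$ in the two classes, so $s(A)$ is independent of $Y$. ∎
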